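# Inapproximability of Dictionary Learning for Sparse Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the dictionary learning problem can be approximated in polynomial time. Razaviyayn, Tseng and Luo proved that it is NP-hard to solve within an inverse polynomial additive error. We show that for every fixed sparsity $s\ge2$, it is NP-hard to distinguish data that have an exact representation from data for which every dictionary loses a constant fraction of the total energy. Hence no finite approximation ratio is achievable. The result persists when the learner may use any constant multiple of the prescribed number of atoms. For $N$ signals, it persists with $2^{(\log N)^{1-\xi}}$ times as many atoms, for any fixed $\xi>0$, unless NP has quasi-polynomial time algorithms. When the sparsity is part of the input, we obtain an essentially optimal bound under randomized reductions: it is NP-hard to find an exact representation with $N^{1-\xi}$ atoms even if $N^{\xi}$ atoms suffice.

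## I. Introduction

Sparse models describe a signal as a combination of a few elements, or *atoms*, of a dictionary. Olshausen and Field [1] proposed learning the dictionary from examples, and methods such as K-SVD [2] made this a standard tool in applications such as image denoising [3]. Recovery guarantees are known when the data follow a suitable random model; see, e.g., [4]. Much less is known for arbitrary training data.

Razaviyayn, Tseng and Luo [5] proved that minimizing the representation error is NP-hard, already with two atoms and sparsity one. Their reduction excludes an additive error that is inverse polynomial in the input size, but it does not exclude any constant approximation ratio. Tillmann [6] studied a different objective, the total number of nonzero coefficients in an exact representation by a square dictionary. He proved strong NP-hardness and, under a quasi-polynomial time assumption, inapproximability within almost polynomial factors. Hardness is also known for two relatives of the problem in which all nonzero coefficients equal one. These are $k$-means (see [7] for recent bounds) and covering a set of integers by a sumset [8].

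On the algorithmic side, Dexter, Drineas, Woodruff and Yasuda [9] gave a randomized approximation scheme for a constant number of atoms and entries of bounded bit length. Bhaskara and Tai [10] showed that, under a norm bound on the optimal coefficients, the excess error can be made an arbitrarily small fraction of the energy of the data. Their algorithm increases both the number of atoms and the sparsity. These works leave open what can be guaranteed for large dictionaries when the sparsity constraint is respected.

In this paper we show that such an algorithm must lose a constant fraction of the energy, even on noiseless data and even with many extra atoms (Theorem 1). To our knowledge, neither a constant energy gap with zero optimum nor hardness with extra atoms was previously known for this problem. We then show that for unrestricted sparsity, the trivial dictionary consisting of all the training signals is nearly the smallest exact dictionary that can be found efficiently (Theorem 2). Both lower bounds apply to arbitrary real atoms and coefficients.

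## II. Problem Statement

Let the training signals be the columns of $Y=[y_1,\dots,y_N]\in\mathbb R^{n\times N}$. A dictionary with $k$ atoms is a matrix $A\in\mathbb R^{n\times k}$, and $X=[x_1,\dots,x_N]\in\mathbb R^{k\times N}$ holds the coefficients. As in [5], we consider

$$
\operatorname{err}(Y;k,s)=\inf_{A,X}\ \|Y-AX\|_F^2\quad\text{s.t.}\quad\|x_i\|_0\le s,\quad i=1,\dots,N. \tag{1}
$$

A feasible pair with $Y=AX$ is an *exact $s$-sparse representation with $k$ atoms*. The choice $X=0$ has error $\|Y\|_F^2$, the energy of the data.

We write $[m]=\{1,\dots,m\}$. The vectors $e_i$ are standard unit vectors, and $\|\cdot\|$ is the Euclidean norm.

## III. Complexity Analysis

### A. Fixed sparsity

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $s\ge2$. Given a nonzero integer matrix $Y$ with $N$ columns and an integer $k$, consider the problem of distinguishing the cases*

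- *Yes: $Y$ has an exact $s$-sparse representation with $k$ atoms;*
- *No: $\operatorname{err}(Y;\lfloor gk\rfloor,s)\ge (c/s^2)\,\|Y\|_F^2$.*

*(a) For every constant $g\ge1$, this problem is NP-hard.*

*(b) For every fixed $\xi\in(0,1)$ and $g=2^{(\log N)^{1-\xi}}$, it has no polynomial time algorithm unless every problem in NP can be solved in deterministic quasi-polynomial time.*

The proof uses two published results.

**Linear equations (Håstad [11]).** Consider systems of linear equations over $\mathbb F_2$ with three distinct variables in each equation. For every $\delta\in(0,1/4)$, it is NP-hard to distinguish systems in which some assignment violates at most a $\delta$ fraction of the equations from systems in which every assignment violates at least a $1/2-\delta$ fraction.

**Parallel repetition (Raz [12]).** For every $\epsilon>0$ and every bound on the number of answers, there is $\gamma>0$ with the following property. If a two-prover one-round game obeys this bound and has value at most $1-\epsilon$, then its $t$-fold parallel repetition has value at most $2^{-\gamma t}$ for all $t$.

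Each of our signals will carry two *tags*, naming a pair of questions in a repeated game, together with a point of an integer box. The tags force a useful atom to commit to a few questions, and its box coordinates then serve as an answer. A small dictionary therefore yields short lists of answers.

Expanding a constraint into many two-variable linear equations is in the spirit of Feige and Reichman [13]. Decoding short lists by random choice is standard for label cover problems [14]. The counting of net points in Claim 3 follows the idea of compressed net-trees [15].

**Proof of Theorem 1.** The six claims below are proved in Part I of the appendix.

Call a system *regular tripartite* if its variables form three classes, each equation contains one variable from each class, and all variables occur equally often. Repeated equations are allowed and are treated as distinct.

**Claim 1.** *For every $\delta\in(0,1/6]$, it is NP-hard to distinguish regular tripartite systems in which some assignment violates at most a $\delta$ fraction of the equations (Yes systems) from those in which every assignment violates at least a $1/36$ fraction (No systems).*

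*The game.* Let $U_0$ and $V_0$ be the sets of equations and variables of such a system. Define homomorphisms $\mathbb Z^2\to\mathbb F_2$ by

$$
\phi_1(h)=h_1,\qquad \phi_2(h)=h_2,\qquad \phi_3(h)=h_1+h_2\pmod 2 .
$$

A verifier sends a random equation to the first prover and a random variable of that equation, say of class $i$, to the second. The provers answer $h\in\{0,1\}^2$ and $\chi\in\mathbb F_2$, respectively. They win if $\phi_i(h)+\chi$ equals $0$ when $i\in\{1,2\}$, or equals the right-hand side of the equation when $i=3$.

Since $\phi_1+\phi_2+\phi_3=0$, winning all three tests of an equation forces the second prover's answers to satisfy it. The game of a No system therefore has value at most $1-1/108$. Let $\gamma\in(0,1]$ be an absolute constant given by Raz's theorem for these games.

For an integer $t$, put $U=U_0^t$ and $V=V_0^t$. Let $E$ be the set of pairs $(u,v)\in U\times V$ such that $v_j$ occurs in $u_j$ for all $j$. The bipartite graph $(U,V,E)$ is biregular.

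Define $\phi_v:\mathbb Z^{2t}\to\mathbb F_2^t$ by applying $\phi_i$ to the $j$-th pair of coordinates, where $i$ is the class of $v_j$. Define $b_{uv}\in\mathbb F_2^t$ by letting its $j$-th entry be the right-hand side of $u_j$ if $v_j$ has class 3, and $0$ otherwise. For a No system, all maps $\alpha:U\to\mathbb Z^{2t}$ and $\beta:V\to\mathbb Z^{2t}$ satisfy

$$
\Pr_{(u,v)\in E}\big[\phi_v(\alpha(u)+\beta(v))=b_{uv}\big]\le2^{-\gamma t}, \tag{2}
$$

because the provers of the repeated game can answer $\alpha(u)\bmod 2$ and $\phi_v(\beta(v))$.

*The signals.* Let $M$ be the least even integer with $M\ge120s/\gamma$, and apply Claim 1 with $\delta=2/M$. Fix an absolute constant $\eta\in(0,1/12]$ so small that

$$
\eta^{-10\eta}\Big(\frac{1+\eta}{1-\eta}\Big)^2\le2^{\gamma/20}. \tag{3}
$$

Throughout the proof, $t$ is sufficiently large in terms of $s$ alone. Put

$$
G=2^{\gamma t/5},\qquad Z=(M^2/2)^t,\qquad m=(|U||V|Z)^4,\qquad k_0=|U||V|Zm .
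$$

Note that $k_0\ge m\ge Z\ge G^5$. The two disjoint sets of tags are

$$
\mathcal S=U\times\big[\,|V|Zm\,\big],\qquad \mathcal T=V\times\big[\,|U|m\,\big],
$$

so that $|\mathcal S|=k_0$ and $|\mathcal T|=k_0/Z$.

Let $\Omega$ be the set of triples $(\sigma,\tau,z)$ such that

$$
\sigma=(u,i)\in\mathcal S,\quad \tau=(v,i')\in\mathcal T,\quad (u,v)\in E,\quad z\in[M]^{2t},\quad \phi_v(z)=b_{uv}.
$$

Since $M$ is even, each $(u,v)\in E$ admits exactly $Z$ vectors $z$. Hence $|\Omega|=|E|Zmk_0$. By biregularity, each tag of a uniformly random triple is uniform in its tag set.

For $r\ge2$, define the signal sets

$$
\mathcal Y_2=\{(e_\sigma,e_\tau,z/\sqrt t):(\sigma,\tau,z)\in\Omega\},\qquad
\mathcal Y_{r+1}=\{(y,e_i):y\in\mathcal Y_r,\ i\in[k_0]\}.
$$

We call the $2t$ coordinates holding $z/\sqrt t$ the *box coordinates*. Signals in $\mathcal Y_2$ have norm at most $2M$. Signals in $\mathcal Y_s$ have squared norm at most $s+2M^2\le3M^2$.

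Let the columns of $Y$ be the signals in $\mathcal Y_s$; we make the entries integral at the end. Let $k$ be the integer

$$
k=sk_0(1+\delta)^{2t}=s\,|\mathcal T|\,\big((M+2)^2/2\big)^t .
$$

**Claim 2.** *For a Yes system, $Y$ has an exact $s$-sparse representation with $k$ atoms in which $A\ge0$ and $X$ has entries in $\{0,1\}$.*

*Analysis of No systems.* A competing dictionary may contain nearly parallel atoms and use very large coefficients. The next claim, which holds for every dictionary, removes the coefficients at the price of a constant factor in size.

**Claim 3.** *For every $\rho\ge1$ and integer $w\ge0$ there is a constant $C=C(\rho,\eta,w)$ with the following property. Given $K\ge1$ atoms and a subspace $W$ of dimension at most $w$, there is a set $P$ of at most $CK$ vectors such that, whenever $\|y\|\le\rho$ and $y$ is within distance $\eta$ of the sum of $W$ and the span of at most two atoms, there are $p,q\in P$ with $\|y-(p-q)\|\le3\eta$.*

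The next two claims attach the vectors of $P$ to tags and show that short lists attached to tags cover few triples.

**Claim 4.** *Let $P$ be a set of at most $Gk_0$ vectors in the ambient space of $\mathcal Y_2$. One can assign to each $p\in P$ a set $T(p)$ of at most $576M^2$ tags so that all but a $4/G$ fraction of the triples $(\sigma,\tau,z)\in\Omega$ have the following property. If the signal of the triple is within distance $1/4$ of $p-q$, where $p,q\in P$, then one of $\sigma,\tau$ lies in $T(p)$ and the other lies in $T(q)$.*

**Claim 5.** *For a No system, assign to each tag $\theta$ a list $L_\theta\subset\mathbb R^{2t}$, with $\sum_\theta|L_\theta|\le2^{3\gamma t/20}k_0$. Then at most a $6/G$ fraction of the triples $(\sigma,\tau,z)\in\Omega$ admit $\alpha\in L_\sigma$ and $\beta\in L_\tau$ with $\|z-\alpha-\beta\|\le3\eta\sqrt t$.*

Assume now that the system is a No system. Put $\kappa=2^{\gamma t/(10s)}$ and $K=\lfloor\kappa k_0\rfloor$.

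Given a dictionary and a subspace $W$, call $y\in\mathcal Y_r$ *fitted* if it is within distance $\eta$ of the sum of $W$ and the span of at most $r$ atoms. Let $f(r,w)$ be the largest fraction of $\mathcal Y_r$ that can be fitted with $K$ atoms and $\dim W\le w$. We first show that

$$
f(2,s-2)\le10/G. \tag{4}
$$

Apply Claim 3 with $\rho=2M$ and $w=s-2$. For large $t$, the resulting set satisfies $|P|\le C2^{\gamma t/10}k_0\le Gk_0$, so Claim 4 applies. Write $p_{\rm box}$ for the box coordinates of $p$, and put

$$
L_\theta=\{\pm\sqrt t\,p_{\rm box}:\ p\in P,\ \theta\in T(p)\}.
$$

The total size of these lists is at most $1152M^2|P|$, which is at most $2^{3\gamma t/20}k_0$ for large $t$.

A fitted signal is within distance $3\eta\le1/4$ of some $p-q$. Unless its triple is exceptional in Claim 4, restricting to the box coordinates shows that the triple is one of those counted in Claim 5. This proves (4).

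**Claim 6.** *For $r\ge2$ and $w\ge0$, we have $f(r+1,w)\le 2w/k_0+2\kappa f(r,w+1)$.*

Applying Claim 6 a total of $s-2$ times and then using (4), we obtain

$$
f(s,0)\le(2\kappa)^{s-2}\Big(\frac{10}{G}+\frac{2s^2}{k_0}\Big)\le2^s(10+2s^2)\,2^{-\gamma t/10}\le\frac12
$$

for large $t$. Thus every dictionary with $K$ atoms leaves at least half of the signals with error greater than $\eta$. Since $M\le122s/\gamma$,

$$
\operatorname{err}(Y;K,s)\ge\frac{\eta^2N}{2}\ge\frac{\eta^2}{6M^2}\|Y\|_F^2\ge\frac c{s^2}\|Y\|_F^2,
\qquad c=\frac{\eta^2\gamma^2}{6\cdot122^2}.
$$

Moreover, $(1+\delta)^{2t}\le e^{4t/M}\le2^{\gamma t/(20s)}$, and so

$$
K/k\ge2^{\gamma t/(20s)}/(2s). \tag{5}
$$

*Encoding and running time.* To obtain an integer matrix, multiply the box rows by $\sqrt t$ and repeat each of the other rows $t$ times. This replaces $Y$ by $\sqrt t\,JY$ for a linear isometry $J$. Applying $J$ or $J^T$ to the atoms shows that exact representability and the ratio $\operatorname{err}/\|Y\|_F^2$ are unchanged. The new entries lie in $\{0,\dots,M\}$.

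If the system has size $\nu$, the matrix has size $\nu^{O(t)}$ and is computed in time $\nu^{O(t)}$. The implied constants depend only on $s$.

For (a), choose a constant $t$ for which the right side of (5) is at least $g$. For (b), take $t=\lceil(\log\nu)^{2/\xi}\rceil$. The reduction then runs in quasi-polynomial time, and

$$
(\log N)^{1-\xi}=O\big(t^{(1+\xi/2)(1-\xi)}\big)=o(t).
$$

Hence (5) gives $K\ge gk$ for all large $\nu$. ∎

**Remark 1.** Fix $s\ge2$, $g\ge1$ and $\epsilon<c/s^2$. Unless P = NP, no polynomial time algorithm using $gk$ atoms and sparsity $s$ can guarantee

$$
\|Y-AX\|_F^2\le F\cdot\operatorname{err}(Y;k,s)+\epsilon\|Y\|_F^2,
$$

however fast the finite factor $F$ grows with the input size. By Claim 2 and rescaling, this remains true if $A$ and $X$ must be nonnegative or if the atoms must have bounded norm.

**Remark 2.** The parameters $s=1$, $k=2$ of [5] cannot give a gap of this kind. For $s=1$, exact representability is decided by counting the lines spanned by the nonzero signals. For constant $k$ and bounded entries, the approximation scheme of [9] applies.

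### B. Sparsity as part of the input

Every data set has an exact representation with $N$ atoms, namely the signals themselves. The next theorem shows that this is close to the best possible guarantee.

**Theorem 2.** *Fix $\xi\in(0,1/2)$. Given an integer matrix $Y$ with $N$ columns and an integer $s$, it is NP-hard under randomized polynomial time reductions to distinguish the cases*

- *Yes: $Y$ has an exact $s$-sparse representation with at most $N^\xi$ atoms;*
- *No: $Y$ has no exact $s$-sparse representation with at most $N^{1-\xi}$ atoms.*

The proof is given in Part II of the appendix.

## IV. Algorithms

We compare the lower bounds with two known algorithmic approaches.

*Case I: Enlarging the dictionary.* Suppose that $Y$ has an exact $s$-sparse representation with $k$ atoms. The signals then lie in at most $k^s$ subspaces of dimension at most $s$, and each subspace may be taken to be spanned by signals. Run the standard greedy set cover algorithm on all spans of at most $s$ signals, and use the generators of the selected spans as atoms. For fixed $s$, this gives in polynomial time an exact representation with at most $sk^s(1+\ln N)$ atoms.

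Consequently, the problem in Theorem 2 is easy for fixed $s$ and small $\xi$. For fixed $s$, the best achievable enlargement of the dictionary lies between the bound of Theorem 1(b) and $sk^{s-1}(1+\ln N)$. We leave this gap open.

*Case II: Enlarging the dictionary and the sparsity.* Suppose that $Y$ has an exact $s$-sparse representation with $k$ unit atoms and $\|x_i\|^2\le\Lambda\|y_i\|^2$ for all $i$. The algorithm of Bhaskara and Tai [10] then attains error $\epsilon\|Y\|_F^2$ with $O(ks^2\Lambda^3/\epsilon^5)$ atoms and sparsity $O(s^2\Lambda^2/\epsilon^4)$.

In Claim 2, each signal is a sum of nonnegative atoms, whose squared norms therefore add up to at most the squared norm of the signal. After normalizing the atoms, the Yes instances of Theorem 1 satisfy the above hypothesis with $\Lambda=1$. Thus, unless P = NP, the increase in sparsity in [10] cannot be eliminated, even for $s=2$ and $\Lambda=1$.

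## Appendix, Part I: Proofs of the Claims

**Proof of Claim 1.** This is a routine regularization. Start from Håstad's systems, for which every assignment in the No case violates at least $1/3$ of the equations. We apply three transformations.

First, for each variable $x$, add equations $x+x'+x''=0$, each with two fresh variables, until the number of occurrences of $x$ is a power of two. The number of equations grows by a factor of at most four, and the minimum number of violated equations is unchanged. Every variable $x$ now occurs $d_x$ times, where $d_x$ is a power of two.

Second, let $d=\max_x d_x$ and replace each variable $x$ by $d_x$ copies. Replace an equation on $x,x',x''$ by all the corresponding equations on copies, each with multiplicity $d^3/(d_xd_{x'}d_{x''})$. Every copy occurs exactly $d^3$ times. The minimum violated fraction does not increase, since an assignment can be copied. It does not decrease, since one can select an independent random copy of each variable. In the No case it is therefore at least $1/12$.

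Third, replace each variable $x$ by $x_1,x_2,x_3$, one in each class. Replace $x+x'+x''=b$ by

$$
x_1+x'_2+x''_3=b,\qquad x_2+x'_3+x''_1=b,\qquad x_3+x'_1+x''_2=b.
$$

The result is regular tripartite, and copying an assignment preserves its violated fraction. Conversely, if all three equations hold, then the assignment $x\mapsto x_1+x_2+x_3$ satisfies the equation they came from. In the No case, at least $1/36$ of the equations are therefore violated. ∎

**Proof of Claim 2.** Let $\psi:V_0\to\{0,1\}$ violate at most a $\delta$ fraction of the equations. Consider an equation $u_0$ of the form $v^1+v^2+v^3=b$, where $v^i$ has class $i$. Let $L(u_0)$ contain the pair $(\psi(v^1),\psi(v^2))$. If $\psi$ violates $u_0$, add the pair $((\psi(v^3)+b)\bmod2,\ 0)$. For each $i$, some member of $L(u_0)$ wins the $i$-th test together with the answer $\psi(v^i)$.

For $u\in U$ and $v\in V$, write $\psi(v)=(\psi(v_j))_{j\le t}$ and put

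$$
L(u)=\prod_{j=1}^tL(u_j),\qquad
L(v)=\{\beta\in\{0,\dots,M+1\}^{2t}:\phi_v(\beta)=\psi(v)\}.
$$

The average size of $L(u)$ is at most $(1+\delta)^t$, and $|L(v)|=Z(1+\delta)^{2t}$. Take the following atoms, padded with zeros:

- $(e_\sigma,0,\alpha/\sqrt t)$ for $\sigma=(u,i)\in\mathcal S$ and $\alpha\in L(u)$;
- $(0,e_\tau,\beta/\sqrt t)$ for $\tau=(v,i')\in\mathcal T$ and $\beta\in L(v)$;
- the $(s-2)k_0$ unit vectors of the last $s-2$ blocks.

Their number is at most $k_0\big((1+\delta)^t+(1+\delta)^{2t}+s-2\big)\le k$.

Given a triple in $\Omega$, choose $\alpha\in L(u)$ with $\phi_v(\alpha)+\psi(v)=b_{uv}$. Then $\beta=z-\alpha$ belongs to $L(v)$. Hence every signal in $\mathcal Y_s$ is a sum of $s$ atoms. ∎

**Proof of Claim 3.** Put $\epsilon=\eta/(8\rho)\le1/8$. We first construct a set $P_0$ of size $O_\epsilon(K)$ such that every vector $h$ with $\|h\|\le1$ in the span of two atoms is within distance $8\epsilon$ of $P_0-P_0$.

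Replace any zero atom by a nonzero vector, which only enlarges the spans. Let $\mathcal A$ consist of the normalized atoms and their negatives. For $j\in\mathbb Z$, put $\mu_j=(1+\epsilon)^j$. Choose nested sets $\mathcal A_j\subseteq\mathcal A_{j+1}\subseteq\mathcal A$ such that

- distinct points of $\mathcal A_j$ are more than $\epsilon^2/\mu_j$ apart;
- every point of $\mathcal A$ is within distance $\epsilon^2/\mu_j$ of $\mathcal A_j$.

Such sets are obtained by taking a single point for all sufficiently negative $j$ and extending greedily.

Call a pair $(a,j)$ *active* if $a\in\mathcal A_j$ and another point of $\mathcal A_j$ lies within distance $3/\mu_j$ of $a$. To count the active pairs, let $\ell$ be the least integer with $(1+\epsilon)^\ell\ge6/\epsilon^2$. Distinct points of $\mathcal A_{j-\ell}$ are more than $6/\mu_j$ apart. So if $(a,j)$ is active and $a\in\mathcal A_{j-\ell}$, its nearby point lies in $\mathcal A_j\setminus\mathcal A_{j-\ell}$, and different such $a$ have different nearby points.

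Level $j$ therefore has at most $2|\mathcal A_j\setminus\mathcal A_{j-\ell}|$ active pairs. Each point belongs to $\mathcal A_j\setminus\mathcal A_{j-\ell}$ for at most $\ell$ values of $j$. Hence there are at most $2\ell|\mathcal A|\le4\ell K$ active pairs in total.

Let $\Gamma=\epsilon\mathbb Z\cap[-2,2]$, and define

$$
P_0=\{\bar\lambda a:\ a\in\mathcal A,\ \bar\lambda\in\Gamma\}\ \cup\ \{(\mu_j-\bar\lambda)a:\ (a,j)\text{ active},\ \bar\lambda\in\Gamma\}.
$$

Then $0\in P_0$ and $|P_0|\le(2+4\ell)|\Gamma|K$.

Now let $h$ lie in the span of two atoms, with $\|h\|\le1$. By choosing signs, we can write

$$
h=\lambda a+\mu(a'-a),\qquad a,a'\in\mathcal A,\quad\langle a,a'\rangle\ge0,\quad\mu\ge0.
$$

Put $d=\|a'-a\|\le\sqrt2$. If $d>0$, the unit vectors $a$ and $(a'-a)/d$ have inner product $-d/2$, which is at most $1/\sqrt2$ in absolute value. It follows that $|\lambda|\le\sqrt2$ and $\mu d\le\sqrt2$. These bounds also hold when $d=0$. Choose $\bar\lambda\in\Gamma$ with $|\lambda-\bar\lambda|\le\epsilon$.

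If $\mu d\le\epsilon$, then $h$ is within distance $2\epsilon$ of $\bar\lambda a-0$.

Otherwise, choose $j$ with $\mu_j\le\mu<\mu_{j+1}$. Then $\mu_jd>\epsilon/(1+\epsilon)$, which gives $\mu_jd>2\epsilon^2$ and $\mu_j>\epsilon/2$. Let $\bar a,\bar a'\in\mathcal A_j$ be within distance $\epsilon^2/\mu_j$ of $a,a'$, respectively. We have

$$
0<\|\bar a'-\bar a\|\le(\sqrt2+2\epsilon^2)/\mu_j\le3/\mu_j,
$$

so both $(\bar a,j)$ and $(\bar a',j)$ are active. The vectors $p=\mu_j\bar a'$ and $q=(\mu_j-\bar\lambda)\bar a$ lie in $P_0$, and

$$
\begin{aligned}
\|h-(p-q)\|&\le|\lambda-\bar\lambda|+|\bar\lambda|\,\|a-\bar a\|+(\mu-\mu_j)d+2\epsilon^2\\
&\le\epsilon+4\epsilon+2\epsilon+\epsilon=8\epsilon .
\end{aligned}
$$

To finish, let $\Pi$ be the orthogonal projection onto $W^\perp$, and construct $P_0$ for the projected atoms. If $y$ is as in the claim, then $\Pi y$ is within distance $\eta$ of the span of two projected atoms. Its nearest point in that span has norm at most $\rho$. So $\Pi y$ is within distance $\eta+8\epsilon\rho=2\eta$ of $\rho P_0-\rho P_0$.

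The ball of radius $\rho$ in $W$ has an $\eta$-net $\mathcal N$ that contains $0$ and has at most $(1+2\rho/\eta)^w$ points. This ball contains $y-\Pi y$. Hence $P=\rho P_0+\mathcal N$ has the required property. ∎

**Proof of Claim 4.** Say that $(p,q)\in P^2$ *serves* a triple if the signal of the triple is within distance $1/4$ of $p-q$. In that case $\|p-q\|\le3M$. Moreover, the entries of $p-q$ are at least $3/4$ at the two tags of the triple and at most $1/4$ at all other tags. Thus a pair determines the tags and serves at most $Z$ triples.

Put $D=m/G^2$. Call $p\in P$ *rich* if at least $D$ points of $P$ lie within distance $3M$ of it. Let $R$ be a maximal set of rich points with pairwise distances greater than $6M$. The balls of radius $3M$ around these points are disjoint, so

$$
|R|\le|P|/D\le G^3|U||V|Z.
$$

For each rich $p$, choose $\pi(p)\in R$ with $\|p-\pi(p)\|\le6M$. Let $T(p)$ be the set of tags at which $p-\pi(p)$ has absolute value at least $1/4$. Then $|T(p)|\le576M^2$. For all other $p$, put $T(p)=\emptyset$.

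Let $B$ be the set of tags at which some difference $r-r'$, with $r,r'\in R$ and $\|r-r'\|\le15M$, has absolute value at least $1/4$. Then $|B|\le3600M^2|R|^2$.

We discard three kinds of triples. Recall that $|\Omega|\ge Zmk_0$, that $m\ge Z\ge G^5$, and that $t$ is large.

1. *Triples served by a pair with a member that is not rich.* There are at most $2|P|DZ\le2|\Omega|/G$ of them.
2. *Triples with a tag in $B$.* Both tag sets have at least $m$ elements, so these form a fraction at most $|B|/m\le3600M^2G^6/Z^2\le1/G$.
3. *Triples whose two tags lie in a single set $T(p)$.* These form a fraction at most $|P|(576M^2)^2Z/|\Omega|\le G(576M^2)^2/m\le1/G$.

Suppose that $(p,q)$ serves a remaining triple. Then both points are rich, and

$$
p-q=\big(p-\pi(p)\big)-\big(q-\pi(q)\big)+\big(\pi(p)-\pi(q)\big),\qquad\|\pi(p)-\pi(q)\|\le15M.
$$

At each of $\sigma$ and $\tau$, one of the three terms has absolute value at least $1/4$. It is not the last term, since neither tag is in $B$. So both tags lie in $T(p)\cup T(q)$. As they do not lie in a single one of these sets, the claim follows. ∎

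**Proof of Claim 5.** Call the triples described in the claim *covered*, and fix a suitable pair $(\alpha,\beta)$ for each of them. We first pass to integer lists.

Choose $\omega$ uniformly in $[0,1)^{2t}$. Round the members of the lists of $\mathcal S$ and of $\mathcal T$ coordinatewise by

$$
\alpha'=\lfloor\alpha+\omega\rfloor\qquad\text{and}\qquad\beta'=-\lfloor\omega-\beta\rfloor,
$$

respectively. Since $z$ is integral,

$$
\alpha'_j+\beta'_j-z_j=\lfloor\alpha_j+\omega_j\rfloor-\lfloor z_j-\beta_j+\omega_j\rfloor .
$$

This difference never changes sign as $\omega_j$ varies, and its mean is $\alpha_j+\beta_j-z_j$. For a covered triple it follows that

$$
\mathbb E\|z-\alpha'-\beta'\|_1=\|z-\alpha-\beta\|_1\le\sqrt{2t}\cdot3\eta\sqrt t\le5\eta t .
$$

Put $\mathcal B=\{\zeta\in\mathbb Z^{2t}:\|\zeta\|_1\le10\eta t\}$. By Markov's inequality, we can fix $\omega$ so that $z-\alpha'-\beta'\in\mathcal B$ for at least half of the covered triples. Also,

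$$
|\mathcal B|\,\eta^{10\eta t}\le\sum_{\zeta\in\mathbb Z^{2t}}\eta^{\|\zeta\|_1}=\Big(\frac{1+\eta}{1-\eta}\Big)^{2t},
$$

so $|\mathcal B|\le2^{\gamma t/20}$ by (3). The integer lists

$$
L'_\sigma=\{\alpha'+\zeta:\alpha\in L_\sigma,\ \zeta\in\mathcal B\},\qquad L'_\tau=\{\beta':\beta\in L_\tau\}
$$

therefore have total size at most $Gk_0$. It remains to show that $z\in L'_\sigma+L'_\tau$ holds for at most a $3/G$ fraction of $\Omega$.

At most a $1/G$ fraction of the tags in $\mathcal S$ have $|L'_\sigma|>G^2$. At most a $1/G$ fraction of the tags in $\mathcal T$ have $|L'_\tau|>G^2Z$. The triples involving such tags form at most a $2/G$ fraction of $\Omega$. Replace these long lists, and all empty lists, by $\{0\}$.

Now fix the indices $i,i'$ of the two tags. Choose $\alpha(u)\in L'_{(u,i)}$ and $\beta(v)\in L'_{(v,i')}$ uniformly and independently for all $u,v$. For $(u,v)\in E$, let $n_{uv}$ be the number of vectors $z\in L'_{(u,i)}+L'_{(v,i')}$ with $\phi_v(z)=b_{uv}$. Then

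$$
\Pr\big[\phi_v(\alpha(u)+\beta(v))=b_{uv}\big]\ge\frac{n_{uv}}{G^4Z}.
$$

By (2), the average of $n_{uv}/Z$ over $E$ is at most $G^42^{-\gamma t}=1/G$. Averaging over $i,i'$ and adding the fraction $2/G$ set aside above gives the bound $3/G$. ∎

**Proof of Claim 6.** Fix $K$ atoms and a subspace $W$ of dimension at most $w$ in the ambient space of $\mathcal Y_{r+1}$. For each fitted signal, fix a set of at most $r+1$ atoms that fits it. For $y\in\mathcal Y_r$, let $n_y$ be the number of fitted signals of the form $(y,e_i)$, and let $A_y$ be the union of their sets of atoms.

Let $F$ be the projection of $W+\operatorname{span}A_y$ onto the last block. Then $n_y$ distinct unit vectors $e_i$ lie within distance $\eta$ of $F$. Writing $\Pi_F$ for the orthogonal projection onto $F$, we get

$$
w+|A_y|\ge\dim F=\sum_i\|\Pi_Fe_i\|^2\ge(1-\eta^2)n_y\ge n_y/2 .
$$

Next fix an atom $a$, and use a bar to denote deletion of the last block. If $a\in A_y$, then $y$ is within distance $\eta$ of the sum of $\bar W+\mathbb R\bar a$ and the span of at most $r$ truncated atoms. So $a\in A_y$ holds for at most an $f(r,w+1)$ fraction of $\mathcal Y_r$.

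The average of $|A_y|$ is therefore at most $Kf(r,w+1)$. The fitted fraction of $\mathcal Y_{r+1}$ is the average of $n_y/k_0$, and hence is at most $2w/k_0+2\kappa f(r,w+1)$. ∎

## Appendix, Part II: Proof of Theorem 2

We use two further published results.

**Coloring (Feige and Kilian [16]; derandomized by Zuckerman [17]).** For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\nu$-vertex graphs with chromatic number at most $\nu^\delta$ from those with independence number at most $\nu^\delta$. Hardness under randomized reductions is all we need.

**Zero patterns (Rónyai, Babai and Ganapathy [18]).** Consider $\mu$ polynomials of degree at most $d$ in $r$ variables over a field. As the point of evaluation varies, the set of polynomials that vanish takes at most $\binom{\mu d+r}{r}\le(\mu d+1)^r$ values.

Encoding color classes as parts of a hypothesis goes back to Pitt and Valiant [19]. Amplifying such reductions by graph products was developed by Chalermsook, Laekhanukit and Nanongkai [20]. We combine these ideas with a random choice of one signal from each subspace in a family.

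*Construction.* Let $\delta=\xi/2$ and $t=\lceil4/\xi\rceil$. Take a graph on $[\nu]$, where we may assume that $\nu$ is sufficiently large. For a vertex $v$, let $F_v\subset[2\nu]$ consist of

- the vertices that are neither equal nor adjacent to $v$;
- the indices $\nu+1,\dots,\nu+\deg(v)+1$.

Then $|F_v|=\nu$. Put

$$
N=\nu^t,\qquad n=1+2\nu t,\qquad s=1+\nu t .
$$

For $\mathbf v=(v_1,\dots,v_t)\in[\nu]^t$, define

$$
S_{\mathbf v}=\{(\lambda,\ \lambda e_{v_1}+h_1,\ \dots,\ \lambda e_{v_t}+h_t):\ \lambda\in\mathbb R,\ h_j\in\mathbb R^{2\nu},\ \operatorname{supp}h_j\subseteq F_{v_j}\}.
$$

This is an $s$-dimensional subspace of $\mathbb R^n$. It has a basis consisting of $(1,e_{v_1},\dots,e_{v_t})$ and $\nu t$ unit vectors. Let $y_{\mathbf v}(q)$ be the combination of this basis with coefficients $1,q,\dots,q^{s-1}$. By the Vandermonde determinant, any $s$ of these vectors with distinct values of $q$ span $S_{\mathbf v}$.

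Let $Q$ be the least power of two with $Q\ge N^{4n}$. Choose $q_{\mathbf v}\in[Q]$ uniformly and independently, and let $Y$ have the $N$ columns $y_{\mathbf v}(q_{\mathbf v})$. This takes polynomial time.

*Yes case.* Suppose that the graph has a proper coloring with at most $\nu^\delta$ colors. Take as atoms the $2\nu t$ unit vectors other than the first, and the vectors $(1,\mathbf 1_{I_1},\dots,\mathbf 1_{I_t})$ for all $t$-tuples of color classes.

If $v_j\in I_j$, then $\mathbf 1_{I_j}-e_{v_j}$ is supported in $F_{v_j}$. Hence every $S_{\mathbf v}$ is spanned by $s$ atoms. Since $N^\xi\ge\nu^4$, the number of atoms is at most $2\nu t+N^{\xi/2}\le N^\xi$.

*No case.* Suppose that every independent set has at most $\nu^\delta$ vertices. Let $A$ be any real dictionary with $K=\lfloor N^{1-\xi}\rfloor$ atoms. Say that $A$ *captures* $\mathbf v$ if $S_{\mathbf v}$ equals the span of $s$ atoms. In that case, $S_{\mathbf v}$ contains an atom $(\lambda,w_1,\dots,w_t)$ with $\lambda\ne0$.

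If such an atom lies in $S_{\mathbf v}$, then $w_j$ is nonzero at $v_j$ and zero at all neighbors of $v_j$. For fixed $w_j$, the vertices with this property form an independent set. So the atom lies in $S_{\mathbf v}$ for at most $\nu^{\delta t}=N^{\xi/2}$ tuples $\mathbf v$. It follows that $A$ captures at most $KN^{\xi/2}\le N/2$ tuples.

Define

$$
\mathcal R(A)=\{(\mathbf v,q)\in[\nu]^t\times[Q]:\ y_{\mathbf v}(q)\text{ lies in the span of at most }s\text{ atoms}\}.
$$

There are at most $(K+1)^s\le N^s$ sets of at most $s$ atoms. If $\mathbf v$ is not captured, the span of each such set contains fewer than $s$ of the vectors $y_{\mathbf v}(q)$. Thus at most $sN^s\le\sqrt Q$ values of $q$ satisfy $(\mathbf v,q)\in\mathcal R(A)$. For each fixed $A$, independence gives

$$
\Pr\big[(\mathbf v,q_{\mathbf v})\in\mathcal R(A)\text{ for all }\mathbf v\big]\le Q^{-N/4}. \tag{6}
$$

It remains to count the possible sets $\mathcal R(A)$. Let $A_I$ denote the submatrix of atoms indexed by $I$. A vector $y$ lies in their span exactly when $[A_I,y]$ and $A_I$ have the same rank. Hence $\mathcal R(A)$ is determined by which minors of the matrices $[A_I,y_{\mathbf v}(q)]$, with $|I|\le s$, vanish.

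These minors are polynomials of degree at most $s$ in the $nK$ entries of $A$. Their number $\mu$ is at most $QN^{s+1}2^{n+s+1}\le QN^{2n}$, so $\mu s+1\le Q^2$. By the zero pattern bound, there are at most $Q^{2nK}$ distinct sets $\mathcal R(A)$.

Since $N^\xi\ge\nu^4$, we have $nK\le N/16$ for large $\nu$. By (6) and a union bound, the probability that $Y$ has an exact $s$-sparse representation with $K$ atoms is at most

$$
Q^{2nK-N/4}\le Q^{-N/8}<1/3 .
$$

The reduction never errs in the Yes case, and it errs with probability less than $1/3$ in the No case. ∎
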